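\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{ex}{Example}
\newenvironment{Example}{\begin{ex}}{\hfill$\triangleleft$\end{ex}}
\newenvironment{Proof}{\par\noindent\textbf{\textit{Proof.}}}{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A short proof of the CILO guarantees\\ in misspecified contextual optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the CILO loss, a surrogate for linear contextual optimization due to Bennouna, Zhang, Amin and Ozdaglar. Their main result is that minimizing this loss yields the best decisions available in a hypothesis set, even a misspecified one. We give a simpler proof. Adding a multiple of the true cost to the predicted cost produces a one-line inequality. Three choices of the multiple then give consistency, the generalization bound, and the comparison of optimality gaps. The landscape theorem follows from the basic inequality for Euclidean projections. All constants are explicit, and we need no minimax theorem, no Danskin theorem, and no compactness of an infinite-dimensional policy space.
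\end{abstract}

\section{Introduction}

\subsection{Problem overview}
Many decisions have to be made before their costs are known. A dispatcher, for instance, chooses routes after seeing the weather but before seeing the travel times. A common practice is to predict the costs from the available context and to act as if the prediction were exact. If no predictor in the chosen class is correct, the reasonable goal is to find the one whose decisions are cheapest.

Formally, an observation $z\sim P$ determines a context $x\in\R^k$ and a cost vector $c\in\R^d$. Decisions lie in a compact convex set $W\subset\R^d$ with more than one point, and the hypothesis set is $\mathcal H=\{\hat c_\theta,\ \theta\in\R^m\}$. The vectors $c$ and $\hat c_\theta(x)$ are integrable. With $W^\star(u)=\arg\min_{w\in W}u^\top w$, the target loss is
\[
\ell_P(\theta)=\E_P\Big(\max_{w\in W^\star(\hat c_\theta(x))}c^\top w\Big).
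\]
This loss is hard to minimize directly. \citet{bzao} replace it by the Consistent Integrated Learning and Optimization (CILO) loss $\ell_P^\beta$. It measures how much the optimal predicted cost rises when the expected true cost is required to be at most $\beta$.

\subsection{Our focus and contributions}
The guarantee of \citet{bzao} is stated in parts. The authors single out three as main results: consistency (Theorem 1), generalization (Theorem 2) and the landscape (Theorem 4). Their Theorem 3 converts a small surrogate loss into a small decision error. We prove all four, with the same numbering and without invoking any of their lemmas.

The first three theorems come from a single inequality, Lemma \ref{key}, about the decision that minimizes $\hat c_\theta(x)^\top w+y\,c^\top w$.
\begin{enumerate}
\item \textbf{Consistency.} We let $y$ tend to $0$. The original proof is also short, but it starts from a solution of an infinite-dimensional constrained problem, whose existence it takes for granted. We do not need such a solution.
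\item \textbf{Generalization.} We read $y$ off a supporting line of a convex function of one variable, and evaluate that line at two points. This replaces the minimax exchanges over policies, the Lipschitz estimate for the surrogate through Danskin's theorem, and the separate estimate of the multiplier. Only a union bound over nets remains.
\item \textbf{Optimality gaps.} We take $y$ so small that the decision rarely changes. This replaces a growth estimate that had to hold for every policy.
\item \textbf{Landscape.} The projection inequality replaces the theorems of Danskin and Sion and a result of \citet{sun}. It also shows that a rescaling does the job of the construction in Theorem 5 of \citet{bzao}.
\end{enumerate}
Two points in the original statements need care. The empirical and population surrogates must treat cost noise in the same way, as they do in the original proof (Example \ref{noise}). Also, the constant in the last inequality of Theorem 4 requires a norm bound that the original proof uses without stating it (Example \ref{eight}). We prove an inequality that holds everywhere and gives that constant under the norm bound.

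\subsection{Measuring misspecification}
Let $\beta^\star=\min_\theta\ell_P(\theta)$, which is assumed to be attained as in \citet{bzao}, and let $\beta_{\min}=\E_P(\min_{w\in W}c^\top w)$. Their misspecification gap is $\gamma_{\text{miss}}(\mathcal H)=\beta^\star-\beta_{\min}$. It enters the analysis only through the slack
\[
s:=\beta-\beta_{\min}=\gamma_{\text{miss}}(\mathcal H)+\beta-\beta^\star .
\]

\subsection{Previous approaches}
For general background we refer to the survey of \citet{sadana}.

\paragraph{Analyzing the CILO loss.}
The loss and the four theorems are due to \citet{bzao}. A conference version appeared as \citet{icml}. Our numbering and our comparisons of proofs refer to the arXiv text only, and we know of no proof by other authors. We keep two ideas from that text: using the population multiplier in both the population and the empirical loss, and expressing the smoothed loss through distances to two convex sets. Bounded multipliers and uniform convergence are also combined in constrained learning \citep{chamon}. The margin condition is adapted from \citet{hu}, and the smoothing is the one studied by \citet{sun}.

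\paragraph{Perturbing the predicted cost.}
Adding a multiple of the true cost to the objective is a known device. It appears in direct loss minimization \citep{mhk}, in the consistency analysis of the ramp loss \citep{mk}, in the differentiation of combinatorial solvers \citep{vlastelica}, and in the derivation of SPO+ \citep{spo}. The closest use is by \citet{huang}, who take finite differences of the optimal value as surrogates under misspecification. In their terms, our function $h_{\theta,y}/y$ is the forward difference. Our contribution is to derive the CILO guarantees from this one device.

\medskip
Section \ref{approach} proves the basic inequality and consistency. Section \ref{technical} presents the other three theorems, and Section \ref{conclusion} concludes. The appendix contains the remaining proofs in full.

\section{Our approach}\label{approach}

\subsection{Rewriting the surrogate}
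Let $w(u)$ be the element of least norm in $W^\star(u)$. This is a Borel function of $u$, since it is the limit of the projections of $-ju$ onto $W$ as $j\to\infty$. A \emph{policy} is a measurable map $v$ from observations to $W$. For a given $\theta$ and a distribution $Q$, its true cost and its predicted regret are
\[
C_Q(v)=\E_Q(c^\top v),\qquad
R_Q(v)=\E_Q\big(\hat c_\theta(x)^\top(v-w(\hat c_\theta(x)))\big)\ge0 .
\]
The policy $w(\hat c_\theta(x))$ minimizes the expected predicted cost, so the definition of \citet{bzao} takes the following form.

\begin{Definition}[CILO loss]
For $\beta\in\R$, and with $\inf\varnothing=+\infty$,
\[
\ell_Q^\beta(\theta)=\inf\{R_Q(v):\ v\text{ is a policy and } C_Q(v)\le\beta\}.
\]
\end{Definition}
We call $v$ \emph{feasible} if $C_Q(v)\le\beta$.

\begin{Remark}\label{conventions}
\citet{bzao} define policies on the support of $(x,c)$, which is the case $z=(x,c)$. Their proof of generalization uses policies of $x$ and the cost $c(x)=\E(c\mid x)$, which is the case $z=x$. Our proofs cover both. For policies of $x$, replacing $c$ by $\E(c\mid x)$ preserves $\ell_P^\beta$, never increases $\ell_P$, and preserves $\ell_P(\theta)$ when there are no ties.
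\end{Remark}

Ties are excluded by the same assumption as in the original paper.

\begin{Assumption}\label{unique}
If $\hat c_\theta(x)\ne0$ almost surely, then $W^\star(\hat c_\theta(x))$ is almost surely a single point.
\end{Assumption}

\subsection{Introducing the perturbed policy}
For $y\in\R$, define
\[
w_y=w(\hat c_\theta(x)+yc),\qquad
h_{\theta,y}=\min_{w\in W}(\hat c_\theta(x)+yc)^\top w-\min_{w\in W}\hat c_\theta(x)^\top w .
\]
In particular, $w_0$ is the policy induced by $\hat c_\theta$.

\begin{Lemma}\label{key}
For all $Q,\theta,\beta$ and all $y\ge0$,
\begin{equation}\label{basic}
y\,C_Q(w_y)\ \le\ R_Q(w_y)+y\,C_Q(w_y)\ =\ \E_Q(h_{\theta,y})\ \le\ \ell_Q^\beta(\theta)+y\beta .
\end{equation}
\end{Lemma}
\begin{Proof}
We have $R_Q\ge0$, and $w_y$ minimizes the integrand of $R_Q+yC_Q$ pointwise, with value $h_{\theta,y}$. Hence $\E_Q(h_{\theta,y})\le R_Q(v)+y\beta$ for every feasible $v$.
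\end{Proof}

The consistency theorem is the limit of \eqref{basic} as $y\downarrow0$.

\begin{Theorem}\label{consistency}
Suppose that Assumption \ref{unique} holds, $\beta\ge\beta^\star$, and $\hat c_\theta(x)\ne0$ almost surely. Then $\theta$ minimizes $\ell_P^\beta$ if and only if $\ell_P(\theta)\le\beta$. For $\beta=\beta^\star$, such a $\theta$ therefore minimizes $\ell_P^\beta$ exactly when it minimizes $\ell_P$.
\end{Theorem}
\begin{Proof}
At any parameter where $\ell_P\le\beta$, the policy $w_0$ is feasible, so $\ell_P^\beta=0$. Such a parameter exists, hence $\min\ell_P^\beta=0$ and the ``if'' part follows.

Conversely, if $\ell_P^\beta(\theta)=0$, then \eqref{basic} gives $C_P(w_y)\le\beta$ for all $y>0$. As $y\downarrow0$, every limit point of $w_y(z)$ in the compact set $W$ minimizes $\hat c_\theta(x)^\top w$, so $w_y\to w_0$ almost surely. By dominated convergence, $\ell_P(\theta)=C_P(w_0)\le\beta$.
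\end{Proof}

\citet{bzao} assume that $W$ is closed only from their Section 3 on, and before that they assume that all minima are attained. In that setting the converse is their observation that a feasible $v$ with $R_P(v)=0$ equals $w_0$ almost surely, because the integrand of $R_P$ is nonnegative and vanishes only at $w_0$.

\section{Technical approach}\label{technical}
Theorem \ref{consistency} concerns exact minimizers of a population loss. To apply it, one has to pass from a sample to the population, allow approximate minimizers, and recognize minimizers by a first-order condition. We take these in turn. From now on, $\norm{\cdot}$ is the Euclidean norm and $P_n$ is the empirical distribution of $n$ independent draws from $P$.

\subsection{Generalization performance}
We use the boundedness conditions of \citet{bzao}, with their gradient bound written as a Lipschitz condition.

\begin{Assumption}\label{bounded}
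There are $K,B_\Phi>0$ such that $\norm c\le K$, $\hat c_0=0$, and $\norm{\hat c_\theta(x)-\hat c_{\theta'}(x)}\le B_\Phi\norm{\theta-\theta'}$ for all $x,\theta,\theta'$. We write $B_W=\max_{w\in W}\norm w$ and $B=B_WB_\Phi$.
\end{Assumption}

\begin{Theorem}\label{generalization}
Suppose that Assumption \ref{bounded} holds and $s=\beta-\beta_{\min}>0$. Let $D\ge0$ and $0<\delta<1$. With probability at least $1-\delta$, every $\theta$ with $\norm\theta\le D$ satisfies
\[
\ell_P^\beta(\theta)\le\ell_{P_n}^\beta(\theta)+\frac{18KB_WBD}{s}\sqrt{\frac{16(m+1)+2\log(1/\delta)}{n}} .
\]
\end{Theorem}

In particular, let $\beta\ge\beta^\star>\beta_{\min}$ and $\delta\le1/2$. On the same event, any data-dependent $\theta^\star$ with $\norm{\theta^\star}\le D$ and $\ell_{P_n}^\beta(\theta^\star)\le\varepsilon$ satisfies the original bound
\[
\ell_P^\beta(\theta^\star)\le\varepsilon+O\left(\frac1{\gamma_{\text{miss}}(\mathcal H)+\beta-\beta^\star}\sqrt{\frac{\log(1/\delta)}n}\right).
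\]
The proof, in Appendix \ref{genproof}, finds a bounded $y$ at which the last inequality of \eqref{basic} is tight for $P$, and subtracts the same inequality for $P_n$. We then apply Hoeffding's inequality on nets of all dyadic scales. A single net, as used in the original proof, leaves an extra factor $\sqrt{\log n}$.

The next example shows that the two conventions of Remark \ref{conventions} cannot be mixed.

\begin{Example}\label{noise}
Let $W=[-1,1]$ and $\hat c_\theta=\theta$. Let $x$ be uniform on $[0,1]$, and let $c=\pm1$ be independent of $x$ with mean $1/2$. Take $\beta=\beta^\star=-1/2$ and $\theta=-1$. Among policies of $x$ alone, only $v=-1$ is feasible under $P$, and its predicted regret is $2$. On a sample with the noisy costs $c_i$, the policy $v(x_i)=-c_i$ is feasible, and its predicted regret $\frac1n\sum_i(1+c_i)$ tends to $3/2$.
\end{Example}

\subsection{Comparing the optimality gaps of $\ell_P$ and $\ell_P^\beta$}
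Suppose that $W$ is a polytope. Let $\Delta_\theta(x)$ be the difference in predicted cost between the best non-optimal vertex and an optimal one, or $0$ if all vertices are optimal. The following combines Assumptions 5 and 7 of \citet{bzao}.

\begin{Assumption}\label{margin}
The set $W$ is a polytope, and there are $\alpha>0$ and $\gamma\ge0$ with the following property. For every $\theta\ne0$, we have $\hat c_\theta(x)\ne0$ almost surely and
\[
\mathbb P\big(0<\Delta_\theta(x)\le\norm\theta t\big)\le(\gamma t/B_W)^\alpha\quad\text{for all }t>0 .
\]
\end{Assumption}

\begin{Theorem}\label{gaps}
Under Assumptions \ref{unique}, \ref{bounded} and \ref{margin}, for all $\theta\ne0$ and $\beta\ge\beta_{\min}$,
\[
\ell_P(\theta)\le\beta+\big(1+2KB_W(2K\gamma)^\alpha\big)\left(\frac{\ell_P^\beta(\theta)}{\norm\theta}\right)^{1-\frac1{1+\alpha}} .
\]
\end{Theorem}

For $\theta$ bounded away from $0$, this is the original statement, with the exponent $\alpha$ of the margin condition. The proof, in Appendix \ref{gapproof}, is that of Theorem \ref{consistency} with the limit $w_y\to w_0$ replaced by a bound on $\mathbb P(w_y\ne w_0)$.

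\subsection{Optimizing the surrogate}

\paragraph{Landscape and smoothing.}
Now let $\hat c_\theta(x)=\Phi(x)\theta$, where $\Phi(x)$ has operator norm at most $B_\Phi$, and suppose that some policy is feasible under $P_n$. The sets
\[
A=\{-\E_{P_n}(\Phi(x)^\top v):\ v\text{ is a policy}\},\qquad
\bar A=\{-\E_{P_n}(\Phi(x)^\top v):\ C_{P_n}(v)\le\beta\}
\]
are linear images of compact convex subsets of $W^n$. They lie in the ball of radius $B$ about $0$, and $\bar A\subset A$. Let $g(\theta)=\max_{a\in A}\theta^\top a$ and $\bar g(\theta)=\max_{a\in\bar A}\theta^\top a$. Then $\ell_{P_n}^\beta=g-\bar g$, and this function is nonnegative and $2B$-Lipschitz. The smoothed loss of \citet{bzao} is
\[
r(\lambda)=\min_\theta\Big(g(\theta)+\tfrac12\norm{\theta-\lambda}^2\Big)-\min_\theta\Big(\bar g(\theta)+\tfrac12\norm{\theta-\lambda}^2\Big).
\]
We write $p$ and $\bar p$ for the two minimizers, which they denote by $\theta_{P_n}(\lambda)$ and $\overline\theta_{P_n}^\beta(\lambda)$.

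\begin{Theorem}\label{landscape}
For all $\theta,\lambda\in\R^m$, the following hold.
\begin{enumerate}
\item The sets $\partial g(\theta)$ and $\partial\bar g(\theta)$ are nonempty, and $\ell_{P_n}^\beta(\theta)=\theta^\top u$ for every $u\in\partial g(\theta)-\partial\bar g(\theta)$.
\item If $0\in\partial g(\theta)-\partial\bar g(\theta)$, then $\ell_{P_n}^\beta(\theta)=0$, so $\theta$ is a global minimizer.
\item The function $r$ is differentiable, $\nabla r(\lambda)=\bar p-p$, and
\begin{equation}\label{stationary}
\ell_{P_n}^\beta(p)\le\norm p\,\norm{\nabla r(\lambda)},\qquad
\ell_{P_n}^\beta(\bar p)\le(\norm{\bar p}+2B)\,\norm{\nabla r(\lambda)} .
\end{equation}
In particular, if $\nabla r(\lambda)=0$, then $\bar p$ is a global minimizer of $\ell_{P_n}^\beta$.
\end{enumerate}
\end{Theorem}

The proof is in Appendix \ref{landproof}. When $\norm{\bar p}\le6B$, \eqref{stationary} gives the original estimate $\ell_{P_n}^\beta(\bar p)\le8B\norm{\nabla r(\lambda)}$. Without a bound on $\norm{\bar p}$, that estimate is false.

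\begin{Example}\label{eight}
Let $W=[-1,1]$, $\Phi=1$, $c=1$ and $\beta=0$, so that $B=1$, $A=[-1,1]$ and $\bar A=[0,1]$. At $\lambda=-9$ we have $p=-8$ and $\bar p=-9$. Thus $|\nabla r(\lambda)|=1$, while $\ell_{P_n}^\beta(\bar p)=9$.
\end{Example}

\paragraph{Staying away from zero.}
Theorem \ref{gaps} is useful only if $\ell_P^\beta(\theta)$ is small relative to $\norm\theta$. For this reason, Theorem 5 of \citet{bzao} moves a nearly stationary point $\lambda\notin A$ away from $A$ and estimates $r$ and $\nabla r$ again. This step can be skipped. If $\lambda\notin A$, then $\norm p=d(\lambda,A)>0$ by Appendix \ref{landproof}, and positive homogeneity turns \eqref{stationary} into
\[
\ell_{P_n}^\beta\big(p/\norm p\big)\le\norm{\nabla r(\lambda)} .
\]
The unit vector $p/\norm p$ can be used directly in Theorems \ref{generalization} and \ref{gaps}, with $D=1$.

The same bound handles their logarithmic loss $f(\lambda)=\log\norm{\bar p}-\log\norm p$. Its gradient is $\bar p/\norm{\bar p}^2-p/\norm p^2$, and expanding the squared norm gives $\norm{\nabla r}=\norm p\,\norm{\bar p}\,\norm{\nabla f}$. In the regime $d(\lambda,A)\le B$ of their construction, we have $\norm{\bar p}\le3B$, so $\ell_{P_n}^\beta(p/\norm p)\le3B^2\norm{\nabla f(\lambda)}$.

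\section{Conclusion}\label{conclusion}
The consistency, generalization and optimality-gap theorems for the CILO loss all follow from comparing a feasible policy with the perturbed policy $w(\hat c_\theta(x)+yc)$. For linear predictors, the landscape theorem follows from comparing two projections. Together, these results bound the decision cost obtained from any nearly stationary point of $r$ outside $A$. How quickly a given algorithm finds such a point is a separate question, which we have not addressed.

\begin{thebibliography}{99}
\bibitem[Bennouna et al.(2024)]{bzao}
Bennouna, O., Zhang, J., Amin, S., and Ozdaglar, A. (2024). Addressing misspecification in contextual optimization. arXiv:2409.10479.

\bibitem[Bennouna et al.(2025)]{icml}
Bennouna, O., Zhang, J., Amin, S., and Ozdaglar, A. (2025). Contextual optimization under model misspecification: A tractable and generalizable approach. \emph{International Conference on Machine Learning}, PMLR 267:3749--3775.

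\bibitem[Chamon et al.(2020)]{chamon}
Chamon, L. F. O., Paternain, S., Calvo-Fullana, M., and Ribeiro, A. (2020). The empirical duality gap of constrained statistical learning. arXiv:2002.05183.

\bibitem[Dudley(1967)]{dudley}
Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{Journal of Functional Analysis}, 1:290--330.

\bibitem[Elmachtoub and Grigas(2022)]{spo}
Elmachtoub, A. N. and Grigas, P. (2022). Smart ``predict, then optimize''. \emph{Management Science}, 68(1):9--26.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30.

\bibitem[Hu et al.(2022)]{hu}
Hu, Y., Kallus, N., and Mao, X. (2022). Fast rates for contextual linear optimization. \emph{Management Science}, 68(6):4236--4245.

\bibitem[Huang and Gupta(2024)]{huang}
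Huang, M. and Gupta, V. (2024). Decision-focused learning with directional gradients. \emph{Advances in Neural Information Processing Systems}, 37. arXiv:2402.03256.

\bibitem[McAllester et al.(2010)]{mhk}
McAllester, D., Hazan, T., and Keshet, J. (2010). Direct loss minimization for structured prediction. \emph{Advances in Neural Information Processing Systems}, 23.

\bibitem[McAllester and Keshet(2011)]{mk}
McAllester, D. and Keshet, J. (2011). Generalization bounds and consistency for latent structural probit and ramp loss. \emph{Advances in Neural Information Processing Systems}, 24.

\bibitem[Moreau(1965)]{moreau}
Moreau, J.-J. (1965). Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 93:273--299.

\bibitem[Sadana et al.(2025)]{sadana}
Sadana, U., Chenreddy, A., Delage, E., Forel, A., Frejinger, E., and Vidal, T. (2025). A survey of contextual optimization methods for decision-making under uncertainty. \emph{European Journal of Operational Research}, 320(2):271--289.

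\bibitem[Sun and Sun(2021)]{sun}
Sun, K. and Sun, X. A. (2021). Algorithms for difference-of-convex (DC) programs based on difference-of-Moreau-envelopes smoothing. arXiv:2104.01470.

\bibitem[Vlastelica et al.(2020)]{vlastelica}
Vlastelica, M., Paulus, A., Musil, V., Martius, G., and Rol\'inek, M. (2020). Differentiation of blackbox combinatorial solvers. \emph{International Conference on Learning Representations}.

\bibitem[Wainwright(2019)]{wainwright}
Wainwright, M. J. (2019). \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{generalization}}\label{genproof}
\begin{Proof}
If $s\ge2KB_W$, every policy is feasible under $P$ and $\ell_P^\beta=0$. So assume $s<2KB_W$, and let $\norm\theta\le D$.

Consider $\varphi(b)=\ell_P^b(\theta)$ for $b\ge\beta_{\min}$. The policy $w(c)$ is feasible at every such level, so $0\le\varphi\le2BD$. The function $\varphi$ is nonincreasing, and it is convex because policies can be averaged. It therefore has a supporting line of some slope $-y\le0$ at the interior point $\beta$:
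\[
\varphi(\beta)+y\beta\le\varphi(b)+yb\qquad\text{for all }b\ge\beta_{\min}.
\]
At $b=\beta_{\min}$, this gives $y\le Y:=2BD/s$. At $b=C_P(w_y)$, where $\varphi(b)\le R_P(w_y)$, it gives $\ell_P^\beta(\theta)+y\beta\le\E_P(h_{\theta,y})$. Combining this with \eqref{basic} for $Q=P_n$, we obtain
\[
\ell_P^\beta(\theta)\le\ell_{P_n}^\beta(\theta)+\E_P(h_{\theta,y})-\E_{P_n}(h_{\theta,y}).
\]
Write $(\theta,y)=(Du_1,Yu_2)$, with $u=(u_1,u_2)$ in the unit ball of the norm $\max(\norm{u_1},|u_2|)$ on $\R^{m+1}$. A minimum of $\xi^\top w$ over $W$ is $B_W$-Lipschitz in $\xi$. Hence $F_u=h_{Du_1,Yu_2}$ is Lipschitz in $u$ with constant
\[
2BD+KB_WY\le L:=6KB_WBD/s ,
\]
and $F_0=0$. Lemma \ref{nets} below, with $q=m+1$, gives the stated bound.
\end{Proof}

The lemma is the standard chaining bound \citep{dudley}, which we prove for completeness. It uses the same two textbook facts as the original proof. First, the average of $n$ independent variables in $[-a,a]$ falls more than $a\sqrt{2\tau/n}$ below its mean with probability at most $e^{-\tau}$ \citep{hoeffding}. Second, the unit ball of any norm on $\R^q$ contains an $\epsilon$-net of at most $(1+2/\epsilon)^q$ points \citep[Chapter 5]{wainwright}.

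\begin{Lemma}\label{nets}
Let $F_u$ be measurable functions of $z$, indexed by the unit ball of a norm $|\cdot|$ on $\R^q$, with $F_0=0$ and $|F_u(z)-F_{u'}(z)|\le L|u-u'|$. With probability at least $1-\delta$, for all $u$,
\[
G(u):=\E_P(F_u)-\E_{P_n}(F_u)\le3L\sqrt{\big(16q+2\log(1/\delta)\big)/n}.
\]
\end{Lemma}
\begin{Proof}
Let $N_0=\{0\}$, and for $j\ge1$ let $N_j$ be a $2^{-j}$-net of at most $5^{jq}$ points. For $u\in N_j$ and $u'\in N_{j-1}$ with $|u-u'|\le3\cdot2^{-j}$, the inequality
\[
G(u)-G(u')\le3L\,2^{-j}\sqrt{\big(8jq+2\log(1/\delta)\big)/n}
\]
fails with probability at most $\delta e^{-4jq}$. All these inequalities therefore hold outside an event of probability at most $\delta\sum_{j\ge1}(25/e^4)^{jq}\le\delta$. Given any $u$, choose $u^{(j)}\in N_j$ within $2^{-j}$ of $u$. By continuity, $G(u)=\sum_{j\ge1}\big(G(u^{(j)})-G(u^{(j-1)})\big)$. Summing the bounds and using the concavity of the square root, with $\sum_j2^{-j}=1$ and $\sum_jj2^{-j}=2$, proves the claim.
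\end{Proof}

\subsection{Proof of Theorem \ref{gaps}}\label{gapproof}
\begin{Proof}
Almost surely $w_0$ is the only optimal vertex, and $\Delta_\theta(x)>0$. Adding $yc$ changes the cost difference between two vertices by at most $2KB_Wy$. Hence $w_y=w_0$ whenever $\Delta_\theta(x)>2KB_Wy$. Put $\eta=\ell_P^\beta(\theta)/\norm\theta$ and $y=\norm\theta t$ with $t>0$. By \eqref{basic} and Assumption \ref{margin},
\[
\ell_P(\theta)=C_P(w_0)\le C_P(w_y)+2KB_W\,\mathbb P(w_y\ne w_0)
\le\beta+\frac\eta t+2KB_W(2K\gamma t)^\alpha .
\]
Take $t=\eta^{1/(1+\alpha)}$, or let $t\downarrow0$ if $\eta=0$.
\end{Proof}

\subsection{Proof of Theorem \ref{landscape}}\label{landproof}
\begin{Proof}
Any maximizer in the definition of $g(\theta)$ is a subgradient. For any $a\in\partial g(\theta)$, the subgradient inequality at $0$ and at $2\theta$ gives $g(\theta)=\theta^\top a$. The same holds for $\bar g$, which proves parts 1 and 2.

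For part 3, let $a$ and $\bar a$ be the projections of $\lambda$ onto $A$ and $\bar A$. We use two standard properties of the projection onto a closed convex set \citep{moreau}: $(\lambda-a)^\top(a'-a)\le0$ for all $a'\in A$, and $\frac12d(\cdot,A)^2$ is differentiable at $\lambda$ with gradient $\lambda-a$. The first says that $g(\theta)\ge\theta^\top a$ is an equality at $\theta=\lambda-a$. This point is also the unique minimizer of $\theta^\top a+\frac12\norm{\theta-\lambda}^2$. Hence $p=\lambda-a$, and the first minimum in $r(\lambda)$ equals $\frac12\norm\lambda^2-\frac12\norm p^2$. Arguing in the same way for $\bar A$, we get $\bar p=\lambda-\bar a$ and
\[
r(\lambda)=\tfrac12d(\lambda,\bar A)^2-\tfrac12d(\lambda,A)^2,\qquad
\nabla r(\lambda)=\bar p-p=a-\bar a .
\]
Since $g(p)=p^\top a$ and $\bar g(p)\ge p^\top\bar a$,
\[
\ell_{P_n}^\beta(p)\le p^\top(a-\bar a)\le\norm p\,\norm{\nabla r(\lambda)} .
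\]
The second inequality in \eqref{stationary} follows because $\ell_{P_n}^\beta$ is $2B$-Lipschitz and $\bar A\subset A$ gives $\norm p\le\norm{\bar p}$.
\end{Proof}

\end{document}
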